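# A SHORT PROOF OF THE FREUND–JARRE AREA THEOREM FOR CONVEX FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund and Jarre proposed a method of centers for minimizing the ratio of two nonnegative coordinates, not both zero, over a bounded convex set with an $m$-self-concordant barrier. They proved that each iteration shrinks the area of a planar convex set, which contains the projections of all optimal points, by a factor of at most $1-1/(80m)$. We give a short proof of this theorem, for the same algorithm and the same sets, with the slightly smaller factor $1-1/(78m+1)$. A convex combination of two numbers replaces the matrix estimates of the original proof, and the area bound follows by comparing a circular sector with a rectangle.

## 1. Introduction

A method of centers tightens a bound on the objective function step by step, and follows the analytic centers of the resulting level sets. Renegar [10] showed that such a method solves linear programs in polynomial time when the objective constraint is given a large weight in the barrier. The theory of self-concordance of Nesterov and Nemirovskii [8] extends this type of analysis to convex programs. For a fractional objective, the bounding hyperplane rotates, and further arguments are needed. Interior-point methods for fractional problems were studied by Boyd and El Ghaoui [1], Freund and Jarre [2, 3], Nesterov and Nemirovskii [9], and Nemirovski [5, 6]. An approach through a convex reformulation is analyzed in [4].

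### 1.1. The problem

We consider the program

$$\text{minimize}\quad \frac{x_2}{x_1}\qquad\text{subject to}\quad x\in\mathcal S, \tag{1.1}$$

where $\mathcal S\subset\mathbb R^n$ is a bounded convex set with nonempty interior and an $m$-self-concordant barrier, $m\ge1$, and

$$x_1,\,x_2\ge0\quad\text{and}\quad(x_1,x_2)\ne(0,0)\quad\text{for all}\quad x\in\mathcal S. \tag{1.2}$$

The algorithm of [2] takes one Newton step per iteration. Its iterates determine nested convex sets $\mathcal C_k$ in the $(x_1,x_2)$-plane. The main result [2, Theorem 4.3] concerns the step parameter $1/18$. It states that $\mathcal C_k$ contains the projections of all optimal points, that the projection of the $k$th iterate is interior to $\mathcal C_k$, and that

$$\operatorname{area}(\mathcal C_{k+1})\le\Bigl(1-\frac1{80m}\Bigr)\operatorname{area}(\mathcal C_k).$$

We prove all three assertions, together with the fact that the algorithm is well defined.

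### 1.2. Relation to earlier work

The algorithm, the sets $\mathcal C_k$, and the division of the proof into the following three tasks are due to Freund and Jarre.

The first task is to keep the iterates near the centers. In [2, Section 3.3], this takes a bound on a block of the inverse Hessian, a perturbation lemma for rank-one updates, and separate estimates for the Hessian and the gradient. We use instead that the old slack is a positive combination of the new slack and another nonnegative linear function. Its logarithmic derivative is therefore a convex combination of two numbers in $[-1,1]$, and this controls the Hessian and the gradient at once.

The second task is to show that the level sets project into $\mathcal C_k$. Here we keep the plan of [2]. We shorten it by using a well-known inequality for barriers, (2.6) below, in place of a comparison theorem for differential inequalities, and we avoid a change of local norm.

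The third task is the area estimate. In [2], it is derived from a study of the vertices of $\mathcal C_k$, an inscribed triangle, and a difference of two rectangles. We choose a single radius $\rho$ such that the discarded region contains a sector of radius $\rho$, while the remaining region fits into a rectangle of length $\rho$.

The only results that we quote are the general properties of barriers in Sections 2.1.1–2.1.3, whose counterparts are also quoted in [2]. No lemma of [2] is used. Our comparisons refer to the manuscript [2], since we could consult only the abstract of the journal version [3]. We know of no proof of the theorem outside these two papers.

### 1.3. Outline

Section 2 contains the background on barriers. In Section 3, we state the algorithm and show that it stays near the centers. The area theorem is proved in Section 4, and Section 5 closes with some remarks.

### 1.4. Notations

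We write $x_{1,2}:=(x_1,x_2)^T$ for the projection of $x\in\mathbb R^n$ to the plane. The Euclidean norm is $\|\cdot\|$, the interior of a set $\mathcal C$ is $\mathcal C^\circ$, and $\nu$ denotes area. A function on the plane is applied to $x\in\mathbb R^n$ by evaluating it at $x_{1,2}$.

## 2. Self-concordant barriers and standing assumptions

### 2.1. Known results about barriers

Let $G\subset\mathbb R^n$ be nonempty, open, bounded, and convex. A convex $C^3$ function $F:G\to\mathbb R$ is a *$\vartheta$-self-concordant barrier* for $G$ if it tends to infinity at the boundary of $G$, and if each restriction $\psi(\tau)=F(x+\tau h)$ to a line satisfies

$$|\psi'''|\le2(\psi'')^{3/2}\quad\text{and}\quad(\psi')^2\le\vartheta\,\psi''. \tag{2.1}$$

Such a function has a positive definite Hessian and a unique minimizer $x_\star$, the *analytic center*. The local norm and the Newton decrement at $x\in G$ are

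$$\|h\|_x:=\bigl(h^T\nabla^2F(x)h\bigr)^{1/2},\qquad \lambda(x):=\max_{\|h\|_x=1}|\nabla F(x)^Th|.$$

Equivalently, $\lambda(x)^2=\nabla F(x)^T\nabla^2F(x)^{-1}\nabla F(x)$. These facts and the ones below can be found in [7, Sections 4.1 and 4.2]; see also [8].

#### 2.1.1. Inner ellipsoid

If $x\in G$ and $\|h\|_x\le1$, then $x\pm h$ lie in the closure of $G$. Hence every linear function $\ell$ that is nonnegative on $G$ satisfies

$$|\ell(h)|\le\ell(x)\,\|h\|_x\quad\text{for all}\quad x\in G,\ h\in\mathbb R^n. \tag{2.2}$$

#### 2.1.2. Newton's method

If $\lambda(x)<1$, then $x^+:=x-\nabla^2F(x)^{-1}\nabla F(x)$ lies in $G$, and

$$\lambda(x^+)\le\Bigl(\frac{\lambda(x)}{1-\lambda(x)}\Bigr)^2, \tag{2.3}$$

$$\|x_\star-x\|_x\le\frac{\lambda(x)}{1-\lambda(x)}. \tag{2.4}$$

#### 2.1.3. Outer ellipsoid

In the local norm at the center,

$$\|y-x_\star\|_{x_\star}\le\vartheta+2\sqrt\vartheta\quad\text{for all}\quad y\in G. \tag{2.5}$$

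#### 2.1.4. Semiboundedness

The second inequality in (2.1) says that the positive function $e^{-F/\vartheta}$ is concave. Its tangent at $x$, namely $e^{-F(x)/\vartheta}\bigl(1-\nabla F(x)^T(y-x)/\vartheta\bigr)$, is therefore positive at every $y\in G$. Thus

$$\nabla F(x)^T(y-x)<\vartheta\quad\text{for all}\quad x,y\in G. \tag{2.6}$$

### 2.2. Standing assumptions

From now on, $\mathcal S$ is bounded and convex, $\mathcal S^\circ\neq\emptyset$, and (1.2) holds. The function $\phi$ is an $m$-self-concordant barrier for $\mathcal S^\circ$, with $m\ge1$. These are the hypotheses of [2, Theorem 4.3], as set out in [2, Section 2.2]. There, $\phi$ is the logarithmic barrier of a system of constraints, but we do not need this special form.

## 3. The method of centers

### 3.1. A formulation in polar coordinates

For a nonzero point $z$ of the nonnegative quadrant, let $\theta(z)\in[0,\pi/2]$ be its polar angle. Since $x_2/x_1=\tan\theta(x)$, problem (1.1) asks for the minimum of $\theta$ on $\mathcal S$. We set $t_{\rm opt}:=\inf_{\mathcal S}\theta$.

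For $t\in[0,\pi/2]$, the linear functions

$$s_t(z):=z_1\sin t-z_2\cos t,\qquad p_t(z):=z_1\cos t+z_2\sin t$$

are orthonormal coordinates on the plane. In the notation of [2], $s_t(x)=-u(x,t)$. In polar form,

$$s_t(z)=\|z\|\sin\bigl(t-\theta(z)\bigr). \tag{3.1}$$

The level sets of the problem and their interiors are

$$\mathcal S(t):=\{x\in\mathcal S\mid\theta(x)\le t\}=\{x\in\mathcal S\mid s_t(x)\ge0\},\qquad \mathcal S^\circ(t):=\{x\in\mathcal S^\circ\mid s_t(x)>0\}.$$

Whenever $\mathcal S^\circ(t)\ne\emptyset$, we define on this set

$$\varphi_t:=\phi-m\log s_t.$$

With $\alpha:=s_t(h)/s_t(x)$, its derivatives in a direction $h$ are

$$\nabla\varphi_t(x)^Th=\nabla\phi(x)^Th-m\alpha,\qquad h^T\nabla^2\varphi_t(x)h=h^T\nabla^2\phi(x)h+m\alpha^2. \tag{3.2}$$

The function $\varphi_t$ is a $2m$-self-concordant barrier for $\mathcal S^\circ(t)$. To check (2.1), put $a:=(h^T\nabla^2\phi(x)h)^{1/2}$ and $b:=\sqrt m\,|\alpha|$, so that the second derivative is $a^2+b^2$. The first derivative is bounded in modulus by $\sqrt m(a+b)\le\sqrt{2m}\,(a^2+b^2)^{1/2}$. Since $m\ge1$, the third is bounded by $2(a^3+b^3)\le2(a^2+b^2)^{3/2}$.

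We write $x(t)$, $\|\cdot\|_{x,t}$, and $\lambda(x,t)$ for the center, the local norm, and the Newton decrement of $\varphi_t$.

### 3.2. The algorithm

**Algorithm 3.1** (Freund and Jarre [2]).

Start from $t_0\in(0,\pi/2]$ and $x^{(0)}\in\mathcal S^\circ(t_0)$ with $\lambda(x^{(0)},t_0)\le1/16$. For $k=0,1,\ldots$:

1) Pick $\sigma_k>0$, and put $t_{k+1}:=t_k-\Delta t_k$, where

$$\Delta t_k:=\frac{\sigma_k\,s_{t_k}(x^{(k)})}{m\,\|x^{(k)}_{1,2}\|}. \tag{3.3}$$

2) Put $x^{(k+1)}:=x^{(k)}-\nabla^2\varphi_{t_{k+1}}(x^{(k)})^{-1}\,\nabla\varphi_{t_{k+1}}(x^{(k)})$.

### 3.3. Proximity to the centers

**Theorem 3.2.** *Under the assumptions of Section 2.2, let $0<\sigma_k\le1/15$ for all $k$. Then Algorithm 3.1 is well defined, and for all $k\ge0$:*

$$x^{(k)}\in\mathcal S^\circ(t_k)\quad\text{and}\quad\lambda(x^{(k)},t_k)\le\frac1{16}, \tag{3.4}$$

$$t_{\rm opt}\le\theta(x^{(k)})<t_{k+1}<t_k. \tag{3.5}$$

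*Proof.* Property (3.4) holds for $k=0$. Assume it for some $k$, drop the index $k$, and write $\bar t:=t_{k+1}$. By (3.1) and (3.3),

$$0<\Delta t=\frac\sigma m\sin\bigl(t-\theta(x)\bigr)<t-\theta(x).$$

This gives (3.5), and hence $x\in\mathcal S^\circ(\bar t\,)$.

The addition formulas for sine and cosine yield

$$s_t=(\cos\Delta t)\,s_{\bar t}+(\sin\Delta t)\,p_{\bar t}, \tag{3.6}$$

and both $s_{\bar t}$ and $p_{\bar t}$ are positive on $\mathcal S^\circ(\bar t\,)$. Fix $h$ with $\|h\|_{x,\bar t}=1$, and set

$$\alpha:=\frac{s_t(h)}{s_t(x)},\qquad\bar\alpha:=\frac{s_{\bar t}(h)}{s_{\bar t}(x)},\qquad\beta:=\frac{p_{\bar t}(h)}{p_{\bar t}(x)}.$$

By (2.2), we have $|\bar\alpha|\le1$ and $|\beta|\le1$. Evaluating (3.6) at $h$ and at $x$ shows that

$$\alpha=(1-\mu)\bar\alpha+\mu\beta,\quad\text{where}\quad 0<\mu:=\frac{(\sin\Delta t)\,p_{\bar t}(x)}{s_t(x)}\le\frac{\Delta t\,\|x_{1,2}\|}{s_t(x)}=\frac\sigma m.$$

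Therefore $m|\alpha-\bar\alpha|\le2\sigma$. By convexity of the square, also $m(\alpha^2-\bar\alpha^2)\le m\mu\beta^2\le\sigma$. Now (3.2) gives $\|h\|_{x,t}^2\le1+\sigma$ and

$$|\nabla\varphi_{\bar t}(x)^Th|\le|\nabla\varphi_t(x)^Th|+2\sigma\le\frac{\|h\|_{x,t}}{16}+2\sigma\le\frac{1+\sigma}{16}+2\sigma\le\frac15.$$

Thus $\lambda(x,\bar t\,)\le1/5$. By (2.3), the Newton step produces a point of $\mathcal S^\circ(\bar t\,)$ with decrement at most $1/16$. This is (3.4) for $k+1$. □

## 4. Convergence analysis

The sets of [2] are built from a quarter disk and a sequence of strips:

$$\mathcal D:=\{z\in\mathbb R^2\mid z_1,z_2\ge0,\ \|z\|\le R\},\qquad R:=\bigl(1+\sqrt{2m}\bigr)^2\,\|x_{1,2}(t_0)\|,$$

$$\mathcal T_k:=\{z\in\mathbb R^2\mid0\le s_{t_k}(z)\le d_k\},\qquad d_k:=\frac{13}6\,s_{t_k}(x^{(k)}),$$

$$\mathcal C_k:=\mathcal D\cap\mathcal T_0\cap\cdots\cap\mathcal T_k.$$

The sets $\mathcal C_k$ are compact, convex, and nested. By (3.1), every nonzero $z\in\mathcal C_k$ has $\theta(z)\le t_k$. We need two more properties.

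**Lemma 4.1.** *Under the hypotheses of Theorem 3.2, $y_{1,2}\in\mathcal C_k$ for all $y\in\mathcal S(t_k)$.*

*Proof.* The sets $\mathcal S(t_k)$ decrease, so it suffices to show that $\mathcal S(t_0)$ projects into $\mathcal D$ and that each $\mathcal S(t_k)$ projects into $\mathcal T_k$. By continuity, we need only consider interior points $y$.

Let $y\in\mathcal S^\circ(t_0)$. Apply (2.2) to the coordinates $i=1,2$, and use (2.5) with $\vartheta=2m$:

$$0\le y_i\le\bigl(1+\|y-x(t_0)\|_{x(t_0),t_0}\bigr)\,x_i(t_0)\le\bigl(1+\sqrt{2m}\bigr)^2x_i(t_0).$$

Hence $y_{1,2}\in\mathcal D$.

Next, let $t=t_k$ and $y\in\mathcal S^\circ(t)$. Since $\nabla\varphi_t(x(t))=0$, relation (3.2) and inequality (2.6) for $\phi$ give

$$m\,\frac{s_t(y-x(t))}{s_t(x(t))}=\nabla\phi(x(t))^T(y-x(t))<m,$$

that is, $s_t(y)<2s_t(x(t))$. By (2.4) and (3.4), we have $\|x(t)-x^{(k)}\|_{x^{(k)},t}\le1/15$. So (2.2) yields

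$$0<s_t(y)<2s_t(x(t))\le\frac{32}{15}\,s_t(x^{(k)})<d_k.$$

Hence $y_{1,2}\in\mathcal T_k$. □

**Lemma 4.2.** *Under the hypotheses of Theorem 3.2, let $0\neq z\in\mathcal C_k$. Then $\mathcal C_k$ contains the circular sector with apex $0$ and radius $\|z\|$ between the angles $\theta(z)$ and $t_k$.*

*Proof.* The sector lies in $\mathcal D$, and its apex lies in every strip. Let $w\ne0$ be a point of the sector, and let $j\le k$. Then $\|w\|\le\|z\|$ and $0\le t_j-\theta(w)\le t_j-\theta(z)\le\pi/2$. By (3.1), it follows that $0\le s_{t_j}(w)\le s_{t_j}(z)\le d_j$. □

We can now prove the area theorem. The case $\sigma_k=1/18$ contains [2, Theorem 4.3].

**Theorem 4.3.** *Under the assumptions of Section 2.2, run Algorithm 3.1 with $0<\sigma_k\le1/15$ for all $k$. Then, for all $k\ge0$:*

$$x^{(k)}_{1,2}\in\mathcal C_k^\circ, \tag{4.1}$$

$$x_{1,2}\in\mathcal C_k\quad\text{for every optimal solution } x \text{ of (1.1)}, \tag{4.2}$$

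$$\nu(\mathcal C_{k+1})\le\Bigl(1+\frac{3\sigma_k}{13m}\Bigr)^{-1}\nu(\mathcal C_k). \tag{4.3}$$

*In particular, if $\sigma_k=1/18$, then*

$$\nu(\mathcal C_{k+1})\le\Bigl(1-\frac1{78m+1}\Bigr)\nu(\mathcal C_k)\le\Bigl(1-\frac1{80m}\Bigr)\nu(\mathcal C_k). \tag{4.4}$$

*Proof.* The projection of $\mathcal S^\circ(t_k)$ is open, contains $x^{(k)}_{1,2}$, and lies in $\mathcal C_k$ by Lemma 4.1. This proves (4.1). By (3.5), every optimal solution lies in $\mathcal S(t_k)$, so the same lemma gives (4.2).

Let $z$ be a point of largest norm in the compact set

$$\mathcal C_{k+1}\cup\{x^{(k)}_{1,2}\}\subseteq\mathcal C_k,$$

and put $\rho:=\|z\|\ge\|x^{(k)}_{1,2}\|>0$. In the coordinates $(p_{t_k},s_{t_k})$, the set $\mathcal C_{k+1}$ lies in the rectangle $[0,\rho]\times[0,d_k]$. Hence

$$\nu(\mathcal C_{k+1})\le\rho\,d_k.$$

Moreover, $\theta(z)\le t_{k+1}$, either because $z\in\mathcal C_{k+1}$ or by (3.5). By Lemma 4.2, the set $\mathcal C_k$ therefore contains the sector of radius $\rho$ between the angles $t_{k+1}$ and $t_k$. The interior of this sector is disjoint from $\mathcal C_{k+1}$. Using (3.3) and the definition of $d_k$, we obtain

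$$\nu(\mathcal C_k)-\nu(\mathcal C_{k+1})\ \ge\ \frac{\rho^2\Delta t_k}2\ \ge\ \frac{\rho\,\|x^{(k)}_{1,2}\|\,\Delta t_k}2\ =\ \frac{3\sigma_k}{13m}\,\rho\,d_k\ \ge\ \frac{3\sigma_k}{13m}\,\nu(\mathcal C_{k+1}).$$

This is (4.3). For $\sigma_k=1/18$, the coefficient $3\sigma_k/(13m)$ equals $1/(78m)$, and (4.4) follows because $m\ge1$. □

## 5. Concluding remarks

The proof uses the rotation of the objective constraint in two elementary ways. Identity (3.6) keeps the iterates near the centers, and Lemma 4.2 shows that each rotation cuts off a whole sector.

Lemma 4.2 also turns the area bound into a bound on the objective. Let $\sigma_k=1/18$ for all $k$, and let $x$ be an optimal solution of (1.1). Then $\mathcal C_k$ contains a sector of area $\frac12\|x_{1,2}\|^2(t_k-t_{\rm opt})$. Since $\nu(\mathcal C_0)\le\pi R^2/4$, it follows that

$$0\le\theta(x^{(k)})-t_{\rm opt}<t_k-t_{\rm opt}\le\frac\pi2\Bigl(\frac R{\|x_{1,2}\|}\Bigr)^2\Bigl(1-\frac1{78m+1}\Bigr)^k.$$

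Finally, [2, Section 8] announces a modified method, with an additional artificial constraint, whose rate depends on $1/\sqrt m$. That is a different algorithm, and we make no claim about it here.
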